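\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf The Kyle-Back Insider Game with Trading Costs over Arbitrary Time Duration: Two Values versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous time Kyle-Back game with a convex trading cost, in the weak formulation of Qiao and Zhang. They proved that the equilibrium exists and is unique for a finitely valued asset when the time duration $T$ is small. We prove existence and uniqueness for every $T$ when the asset has two possible values. The cost is assumed to be deterministic and minimal at zero, to have a Hamiltonian with locally Lipschitz derivative, and to satisfy a nondegeneracy condition. Uniqueness holds among all path dependent pricing rules and bounded strategies. The restriction to two values cannot be dropped: for every $T$, some even, time independent cost of the same kind and some three-point prior admit a continuum of equilibria. We also treat any prior whose support has finite diameter $D$, and any path dependent cost whose Hamiltonian has a $K$-Lipschitz derivative bounded by $a$. In that setting there is exactly one equilibrium if $KD(\sqrt T+aT)<1$, and uniqueness can fail as soon as $aKDT>4$.
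\end{abstract}

\noindent{\bf Keywords.} Kyle-Back model, insider trading, trading cost, forward backward SDE, decoupling field, multiple equilibria

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A27, 91G15, 60H10, 35K59

\section{Introduction}

The model of Kyle \cite{Kyle} and Back \cite{Back} describes how private information enters a price. An {\it insider} knows the value $V$ of an asset and hides his orders among those of {\it noise traders}. A {\it market maker} sees only the aggregate order and quotes the conditional mean of $V$. When trading is free, equilibria are usually built from Markov bridges; see Back-Baruch \cite{BB}, Cho \cite{Cho}, and \c{C}etin-Danilova \cite{CD}. For a quadratic cost, Barger-Donnelly \cite{BD} found linear equilibria for Gaussian $V$, \c{C}etin \cite{Cetin} constructed an equilibrium for every bounded $V$, and Acciaio-\c{C}etin \cite{AC} related such equilibria to Schr\"odinger's problem. These constructions rely on the quadratic form of the cost and look for the pricing rule in a prescribed class. Uniqueness without such a prescription is delicate even in one period, see Monteiro-Tourky \cite{MT}.

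The work closest to ours is Qiao-Zhang \cite{QZ}. They allow a general cost and identify the equilibria with the solutions of a forward backward SDE (FBSDE). Their Theorem 4.1 assumes that $V$ takes finitely many values and that the Hamiltonian has a bounded Lipschitz derivative. It gives a unique equilibrium when the duration $T$ is below an unspecified constant, which depends on the cost and on the law of $V$. Longer durations are left open there. The volatility of the forward equation depends on $Z$ and may vanish, and the backward equation is a system, so the global results of \cite{MPY, Delarue, MWZZ} do not apply directly. In this paper we ask when the smallness of $T$ can be dispensed with.

Our main result, Theorem \ref{thm-global}, gives existence and uniqueness for every $T$ when $V$ takes two values. We require the cost to be deterministic, to be minimal at zero, and not to deter both types of insider from trading. The derivative of the Hamiltonian need only be locally Lipschitz. The theorem covers the example of \cite{QZ} and the power costs $c|\theta|^\gamma$, $1<\gamma\le2$. We know of no earlier wellposedness result for this game which allows both an arbitrary duration and a general non-quadratic cost.

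The proof views the belief and the values of the two types as a curve in $\R^3$ which moves in time. We show that this curve stays monotone. We parametrize it by the sum of its coordinates, in the spirit of Minty \cite{Minty}. This turns a system which may degenerate into a uniformly parabolic one whose gradient stays in a simplex. Regularity then comes from differentiating the equations into divergence form, a device due to Kruzhkov \cite{Kruzhkov}. For uniqueness we compare an arbitrary equilibrium with the curve, as in the four step scheme of Ma-Protter-Yong \cite{MPY}. Such a comparison, combined with monotonicity of the value in the belief, was used by Faingold-Sannikov \cite{FS} for reputation games. There only one type is strategic and the value solves a scalar ODE.

We next consider arbitrary compactly supported priors and path dependent costs, under the bounded Lipschitz condition of \cite{QZ}. Theorem \ref{thm-general} contains \cite[Theorem 4.1]{QZ} and gives an explicit duration, which depends on the prior only through the diameter of its support. The proof adds two optimality inequalities, as in Lasry-Lions \cite{LL}, and measures the outcome in the Hellinger distance.

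Finally we show where uniqueness ends. Theorem \ref{thm-sharp} shows that the explicit duration is optimal up to a factor $12$ when the bound on the trading rate is not too small. Theorem \ref{thm-three} shows that the main result fails for three values. We do not settle existence for large $T$ when $V$ has three or more values.

Section \ref{sect-model} recalls the model and its FBSDE. Sections \ref{sect-global} and \ref{sect-general} prove the two wellposedness theorems, and Section \ref{sect-multiple} constructs the games with multiple equilibria. Three technical lemmas are proved in the Appendix.

\section{The model and its FBSDE}
\label{sect-model}

\subsection{The weak formulation}

We follow \cite[Section 2.2]{QZ}. The aggregate order $B$ is the canonical process on $[0,T]$ under the Wiener measure $\PP$. All processes are progressively measurable for its augmented filtration. The law $\mu$ of $V$ has compact support, of diameter $D>0$. Let $\mathcal A'$ be the set of bounded real processes, and for $\theta'\in\mathcal A'$ put
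\[
M^{\theta'}_t:=\exp\Big(\int_0^t\theta'_s\,dB_s-\frac12\int_0^t|\theta'_s|^2ds\Big),\qquad d\PP^{\theta'}:=M^{\theta'}_T\,d\PP .
\]
A strategy is a jointly measurable family $\theta=(\theta^v)_{v\in{\rm Supp}(\mu)}$ with $\theta^v\in\mathcal A'$. The rational price under $\theta$, and the gain of type $v$ against a bounded price process $P$, are
\begin{equation}
\label{PJ}
P^\theta_t:=\frac{\int vM^{\theta^v}_t\mu(dv)}{\int M^{\theta^v}_t\mu(dv)},\qquad
J(P;v,\theta'):=\E^{\PP^{\theta'}}\Big[\int_0^T\big[(v-P_t)\theta'_t-f_t(\theta'_t)\big]dt\Big].
\end{equation}
The cost $f_t(\omega,\cdot):\R\to(-\infty,\infty]$ is convex and lower semicontinuous.\footnote{Convexity is not listed in \cite{QZ}. There the supremum defining $H$ is taken to be attained at $\pa_zH$, and then passing to the closed convex envelope of $f$ changes neither $H$ nor the equilibria.} The value $\infty$ encodes constraints on the trading rate.

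\begin{defn}
A pair $(P^*,\theta^*)$ is an equilibrium if $P^*=P^{\theta^*}$ and $\theta^{*v}$ maximizes $J(P^*;v,\cdot)$ over $\mathcal A'$ for each $v\in{\rm Supp}(\mu)$. Processes which agree $dt\times d\PP$-a.e.\ are identified.
\end{defn}

Introduce the Hamiltonian $H_t(z):=\sup_{\theta\in\R}[z\theta-f_t(\theta)]$ and its derivative $h:=\pa_zH$, which is nondecreasing in $z$. The following assumption is in force throughout.

\begin{assum}
\label{assum-H}
$H$ is finite and differentiable in $z$, the processes $H(0)$ and $h(0)$ are bounded, and $h$ is Lipschitz in $z$ on every bounded interval, uniformly in $(t,\omega)$.
\end{assum}

Since $f\ge-H(0)$, the gain $J$ is well defined in $[-\infty,\infty)$. In \cite{QZ} it is assumed in addition that, for some constants $a,K>0$,
\begin{equation}
\label{aK}
|h_t(z)|\le a,\qquad |h_t(z)-h_t(z')|\le K|z-z'|\qquad\text{for all } z,z'\in\R .
\end{equation}

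\subsection{FBSDE characterization}

Consider the following system, indexed by $v\in{\rm Supp}(\mu)$:
\begin{equation}
\label{FBSDE}
\left\{\begin{aligned}
&Y^v_t=\int_t^TH_s(\hat Z^v_s)\,ds-\int_t^TZ^v_s\,dB_s,\qquad \hat Z^v:=v-P+Z^v,\\
&P=P^\theta,\qquad \theta^v=h(\hat Z^v)\in\mathcal A'.
\end{aligned}\right.
\end{equation}
We always require $\E\int_0^T|Z^v_t|^2dt<\infty$. For finitely supported $\mu$ this is the FBSDE (3.10) of \cite{QZ}, whose forward variables are the normalized weights $\mu(\{v\})M^{\theta^v}$. The next lemma is essentially \cite[Theorem 3.2]{QZ}.

\begin{lem}
\label{lem-verify}
(i) Each solution of \eqref{FBSDE} yields an equilibrium $(P,\theta)$.

(ii) Let $h$ be bounded. For every bounded $P$ the BSDE in \eqref{FBSDE} has a unique solution, and $\Theta(P)^v:=h(\hat Z^v)$ is the unique maximizer of $J(P;v,\cdot)$. Hence equilibria and solutions of \eqref{FBSDE} correspond one to one.

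(iii) Under \eqref{aK}, for $\theta=\Theta(P)$ and every $\theta'\in\mathcal A'$,
\[
J(P;v,\theta^v)-J(P;v,\theta')\ge\frac1{2K}\E^{\PP^{\theta'}}\int_0^T|\theta^v_t-\theta'_t|^2dt .
\]
\end{lem}

\begin{proof}
Put $G_t(z,\theta):=H_t(z)-z\theta+f_t(\theta)$. By Fenchel duality $G\ge0$, with equality exactly when $\theta=h_t(z)$. Since $M^{\theta'}_T$ is square integrable, $\int Z^v(dB-\theta'dt)$ is a $\PP^{\theta'}$-martingale. Therefore
\[
Y^v_0-J(P;v,\theta')=\E^{\PP^{\theta'}}\int_0^TG_t(\hat Z^v_t,\theta'_t)\,dt .
\]
This gives (i). It also gives (ii), because the BSDE is Lipschitz when $h$ is bounded. Under \eqref{aK}, the inequality $f(\theta)\ge(z+y)\theta-H(z+y)$ yields $G(z,\theta)\ge y(\theta-h(z))-Ky^2/2$ for all $y$. Maximizing in $y$ proves (iii).
\end{proof}

\section{A wellposedness result over arbitrary time duration}
\label{sect-global}

In this section ${\rm Supp}(\mu)=\{v_1,v_2\}$ with $v_2-v_1=D$, and we index the types by $i=1,2$. We do not assume \eqref{aK}.

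\begin{assum}
\label{assum-cost}
The cost is deterministic, $h_t(0)=0$ for all $t$, and there is $c_0>0$ such that
\begin{equation}
\label{ND}
h_t(v_2-p)-h_t(v_1-p)\ge c_0\qquad\text{for all } t\in[0,T],\ p\in[v_1,v_2].
\end{equation}
\end{assum}

The condition $h_t(0)=0$ says that $f_t$ is minimal at zero, so trading is not subsidized. Condition \eqref{ND} says that, at any price, at least one type would trade if he ignored his price impact. In the time variable we need only measurability.

Given $\theta$, let $L$ be the posterior log-odds of $\{V=v_2\}$. Then $L_0=\log[\mu(\{v_2\})/\mu(\{v_1\})]$ and
\begin{equation}
\label{L}
dL_t=(\theta^2_t-\theta^1_t)\,dB_t-\tfrac12\big(|\theta^2_t|^2-|\theta^1_t|^2\big)dt,\qquad
P^\theta=\pi(L),\qquad \pi(l):=v_1+\frac{De^l}{1+e^l}.
\end{equation}

\begin{thm}
\label{thm-global}
Let $V$ take two values and let Assumptions \ref{assum-H} and \ref{assum-cost} hold. Then, for every $T>0$, the game has exactly one equilibrium $(P^*,\theta^*)$. In particular, if $h$ is bounded, then \eqref{FBSDE} has exactly one solution.

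Moreover, $P^*$ is Markov under $\PP$. The values of the two types are $Y^i_t=u_i(t,L_t)$, where $u_1$ is nondecreasing and $u_2$ is nonincreasing in the second variable, and
\begin{equation}
\label{order}
h_t(v_1-P^*_t)\le\theta^{*1}_t<\theta^{*2}_t\le h_t(v_2-P^*_t).
\end{equation}
\end{thm}

We need some facts on linear equations in one space variable. Let $\mathcal C^{2+\alpha}$ be the set of functions $w$ on $[0,T]\times\R$ which are uniformly Lipschitz in $t$ and satisfy $\sup_t\|w(t,\cdot)\|_{C^{2+\alpha}(\R)}<\infty$. By interpolation, $\pa_xw$ and $\pa_{xx}w$ are then uniformly H\"older continuous in $(t,x)$. The following lemma is derived from classical estimates in the Appendix.

\begin{lem}
\label{lem-linear}
Given $\nu\in(0,1)$ and $T$, there are $\alpha,\e_0\in(0,1)$ and $C_0$ with the following properties. Let $A,b,g$ be Borel functions on $[0,T]\times\R$ with $\nu\le A\le\nu^{-1}$ and $|b|,|g|\le\nu^{-1}$.

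(i) Suppose that $A,b,g$ are $\alpha$-H\"older in $x$, uniformly in $t$. Then
\[
\pa_tw+A\pa_{xx}w+b\pa_xw+g=0\quad\text{a.e.},\qquad w(T,\cdot)=0,
\]
has a unique solution in $\mathcal C^{2+\alpha}$. Its norm is bounded in terms of $\nu$, $T$ and the H\"older constants. Whatever these constants are, $\sup_t\|w(t,\cdot)\|_{C^{1+\alpha}}\le C_0$.

(ii) Let $m$ be bounded and continuous, with $\pa_xm$ bounded and $m(T,\cdot)\ge0$. Suppose that $\pa_tm+\pa_x(A\pa_xm+bm)=-k$ in the weak sense, where $k\ge0$ is bounded. Then $m\ge0$. If $k=0$ and $m(T,\cdot)=1$, then $m\ge\e_0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-global}]
We use $X:=L+Y^1-Y^2$ as the state variable and look for
\[
(L,Y^1,-Y^2)=(U^0,U^1,U^2)(t,X),\qquad U^0+U^1+U^2=x .
\]
Below, $m=(m_0,m_1,m_2)$ stands for $\pa_xU$, $\sigma$ for the volatility of $X$, and $\beta_0,\beta_1,\beta_2$ for the drifts of $L,Y^1,-Y^2$. Let $K\ge1$ be a Lipschitz constant of $h$ on $[-D,D]$. Then $|h|\le KD$ there.

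\step1 We first determine $\sigma$. For $\e\in(0,1)$ let
\[
\Delta_\e:=\{m\in[0,1]^3:\ m_0+m_1+m_2=1,\ m_0\ge\e\}.
\]
Given $t$, $p\in[v_1,v_2]$ and $m\in\Delta_\e$, consider the equation
\begin{equation}
\label{root}
\sigma m_0=h_t(z_2)-h_t(z_1),\qquad z_1:=v_1-p+\sigma m_1,\qquad z_2:=v_2-p-\sigma m_2 .
\end{equation}
The left side minus the right side is continuous in $\sigma$, increases with slope at least $\e$, and is negative at $\sigma=0$. Hence there is a unique root $\sigma=\sigma(t,p,m)$, and it is positive. Thus $h_t(z_2)>h_t(z_1)$, so that
\begin{equation}
\label{zrange}
-D\le v_1-p\le z_1<z_2\le v_2-p\le D .
\end{equation}
By \eqref{ND} and the Lipschitz property of $h$,
\[
c_0-K\sigma(m_1+m_2)\le\sigma m_0\le K\big[D-\sigma(m_1+m_2)\big].
\]
Since $K\ge1$ and $m_0+m_1+m_2=1$, we obtain bounds which do not involve $\e$:
\begin{equation}
\label{elliptic}
c_0/K\le\sigma\le KD .
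\end{equation}
The lower bound on the slope also shows that $\sigma$ is Lipschitz in $(p,m)$, uniformly in $t$, with a constant depending on $\e$.

Now define
\begin{align*}
g_0&:=0, & \gamma_0&:=\tfrac12\sigma\,[h_t(z_1)+h_t(z_2)],\\
g_1&:=H_t(v_1-p), & \gamma_1&:=\sigma\int_0^1h_t(v_1-p+r\sigma m_1)\,dr,\\
g_2&:=-H_t(v_2-p), & \gamma_2&:=\sigma\int_0^1h_t(v_2-p-r\sigma m_2)\,dr .
\end{align*}
Because $h_t(0)=0$, we have $h_t(v_1-p)\le0\le h_t(v_2-p)$, that is,
\begin{equation}
\label{gmono}
\pa_pg_j\ge0,\qquad j=0,1,2 .
\end{equation}
Extend $\sigma$ and $\gamma_j$ to $m\in\R^3$ by composing with the Euclidean projection onto $\Delta_\e$. With $I(y):=\min\{y^+,1\}$, set
\[
\beta_j:=-g_j-\gamma_jI(m_j),\qquad b:=\beta_0+\beta_1+\beta_2 .
\]
These functions are Lipschitz in $(p,m)$, uniformly in $t$. For $m\in\Delta_\e$ they are the required drifts:
\begin{equation}
\label{beta}
\beta_0=-\tfrac12\big[h_t(z_2)^2-h_t(z_1)^2\big],\qquad \beta_1=-H_t(z_1),\qquad \beta_2=H_t(z_2).
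\end{equation}
By \eqref{zrange} and \eqref{elliptic} there is $\nu\in(0,1)$, independent of $\e$, such that
\[
\nu\le\tfrac12\sigma^2\le\nu^{-1},\qquad |b|+|\beta_j|+|\gamma_j|\le\nu^{-1}.
\]
Let $\alpha,\e_0,C_0$ be given by Lemma \ref{lem-linear} for this $\nu$. From now on $\e:=\e_0$.

\step2 We find $U^1,U^2\in\mathcal C^{2+\alpha}$, vanishing at time $T$, such that
\begin{equation}
\label{PDEU}
\pa_tU^j+\tfrac12\sigma^2\pa_{xx}U^j+b\,\pa_xU^j=\beta_j,\qquad j=0,1,2 .
\end{equation}
Here $U^0:=x-U^1-U^2$, and the coefficients are evaluated at $(t,\pi(U^0),\pa_xU)$. By the definition of $b$, the equation for $j=0$ follows from the other two.

Consider the Fr\'echet space of pairs $w=(w^1,w^2)$ with $w$ and $\pa_xw$ continuous on $[0,T]\times\R$, with locally uniform convergence of both. Let $\mathcal K$ be the closed convex subset on which $\sup_t\|w^j(t,\cdot)\|_{C^{1+\alpha}}\le C_0$ for $j=1,2$. For $w\in\mathcal K$ put $w^0:=x-w^1-w^2$ and evaluate the coefficients at $(t,\pi(w^0),(\pa_xw^j)_{j=0}^2)$. They are $\alpha$-H\"older in $x$, uniformly in $t$ and $w$. Let $\Psi(w)$ solve the resulting linear equations \eqref{PDEU} for $j=1,2$.

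By Lemma \ref{lem-linear} (i), $\Psi$ maps $\mathcal K$ into itself. Its image is bounded in $\mathcal C^{2+\alpha}$, hence relatively compact. If $w_n\to w$, the coefficients converge locally uniformly, so every limit point of $\Psi(w_n)$ solves the linear equations associated with $w$. By uniqueness $\Psi$ is continuous. The Schauder-Tychonoff theorem now provides a fixed point.

\step3 We show that $m:=\pa_xU$ takes values in $\Delta_\e$. Put $b_j:=b+\gamma_jI(m_j)/m_j$, with $0/0:=0$. Then $|b_j|\le\nu^{-1}$, and \eqref{PDEU} reads $\pa_tU^j+\frac12\sigma^2\pa_xm_j+b_jm_j+g_j=0$. Differentiating in the sense of distributions gives
\[
\pa_tm_j+\pa_x\big(\tfrac12\sigma^2\pa_xm_j+b_jm_j\big)=-\pa_pg_j(t,\pi(U^0))\,\pi'(U^0)\,m_0,\qquad m(T,\cdot)=(1,0,0).
\]
For $j=0$ the right side vanishes, and Lemma \ref{lem-linear} (ii) gives $m_0\ge\e_0=\e$. By \eqref{gmono} the right side is then nonpositive for $j=1,2$, and the same lemma gives $m_1,m_2\ge0$. The three components add up to one, so $m\in\Delta_\e$. Hence \eqref{root}, \eqref{zrange} and \eqref{beta} hold along $U$.

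\step4 We construct the equilibrium. Since $\e\le\pa_xU^0\le1$, the map $(t,x)\mapsto(t,l):=(t,U^0(t,x))$ is a bi-Lipschitz bijection of $[0,T]\times\R$. Define
\[
u_1(t,l):=U^1(t,x),\qquad u_2(t,l):=-U^2(t,x),\qquad \lambda(t,l):=\sigma m_0,
\]
and regard $z_1,z_2,\beta_0$ also as functions of $(t,l)$. The functions $\lambda,z_i,\beta_0$ are bounded and uniformly Lipschitz in $l$, and $u_i\in\mathcal C^{2+\alpha}$. We have $\pa_lu_1=m_1/m_0$ and $\pa_lu_2=-m_2/m_0$. Therefore
\begin{equation}
\label{structure}
\pa_lu_2\le0\le\pa_lu_1,\qquad z_i=v_i-\pi(l)+\lambda\,\pa_lu_i,\qquad \lambda=h_t(z_2)-h_t(z_1)>0 .
\end{equation}
The chain rule turns \eqref{PDEU} and \eqref{beta} into
\begin{equation}
\label{PDEu}
\pa_tu_i+\tfrac12\lambda^2\pa_{ll}u_i+\beta_0\,\pa_lu_i+H_t(z_i)=0\quad\text{a.e.},\qquad u_i(T,\cdot)=0 .
\end{equation}
The last three terms are bounded and continuous in $l$. So \eqref{PDEu}, integrated in time, holds for every $l$, and It\^o's formula applies to $u_i$ along any It\^o process with bounded coefficients.

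Let $L$ be the unique strong solution, starting from the prior log-odds, of
\begin{equation}
\label{SDE}
dL_t=\beta_0(t,L_t)\,dt+\lambda(t,L_t)\,dB_t .
\end{equation}
Put $P^*:=\pi(L)$, $Y^i:=u_i(t,L)$, $Z^i:=(\lambda\pa_lu_i)(t,L)$ and $\theta^{*i}:=h_t(z_i(t,L))$. By \eqref{L}, \eqref{beta}, \eqref{structure} and \eqref{PDEu}, these processes solve \eqref{FBSDE}. Lemma \ref{lem-verify} (i) shows that $(P^*,\theta^*)$ is an equilibrium. The Markov property, the monotonicity of $u_i$ and \eqref{order} follow from \eqref{SDE}, \eqref{structure} and \eqref{zrange}.

\step5 We prove uniqueness. Let $(P,\theta)$ be any equilibrium, and choose $R\ge KD$ with $|\theta^1|,|\theta^2|\le R$. It remains an equilibrium if we set $f=\infty$ outside $[-R,R]$. This replaces $h$ by $(-R)\vee h\wedge R$ and does not change $H$ on $[-D,D]$. We may therefore assume that $h$ is bounded. Then $H$ is Lipschitz, and
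\begin{equation}
\label{hlip}
|h_t(z')-h_t(z)|\le C|z'-z|\qquad\text{for } |z|\le D,\ z'\in\R .
\end{equation}

Let now $L$ be the log-odds process \eqref{L} of $\theta$, and let $(Y,Z)$ be given by Lemma \ref{lem-verify} (ii). All functions from Step 4 are evaluated at $(t,L_t)$. Denote by $\lambda':=\theta^2-\theta^1$ and $\beta'$ the volatility and the drift of $L$, and put
\[
\tilde Y^i:=Y^i-u_i,\qquad \tilde Z^i:=Z^i-\lambda'\pa_lu_i,\qquad\text{so that}\qquad
\hat Z^i=z_i+\tilde Z^i+(\lambda'-\lambda)\,\pa_lu_i .
\]
Where $\lambda'\ge\lambda$, the signs in \eqref{structure} give $\hat Z^2\le z_2+\tilde Z^2$ and $\hat Z^1\ge z_1+\tilde Z^1$. Since $\theta^i=h(\hat Z^i)$, it follows that
\[
0\le\lambda'-\lambda\le\big[h_t(z_2+\tilde Z^2)-h_t(z_2)\big]-\big[h_t(z_1+\tilde Z^1)-h_t(z_1)\big].
\]
Where $\lambda'\le\lambda$, all these inequalities are reversed. By \eqref{hlip}, $|\lambda'-\lambda|\le C|\tilde Z|$ in both cases. Consequently $|\hat Z^i-z_i|$, $|\theta^i-h_t(z_i)|$ and $|\beta'-\beta_0|$ are also bounded by $C|\tilde Z|$.

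By It\^o's formula and \eqref{PDEu}, $d\tilde Y^i=-F^idt+\tilde Z^idB$ with $\tilde Y^i_T=0$, where
\[
F^i:=H_t(\hat Z^i)-H_t(z_i)+\tfrac12\big(|\lambda'|^2-\lambda^2\big)\pa_{ll}u_i+(\beta'-\beta_0)\,\pa_lu_i .
\]
As $\lambda'$ is bounded, $|F|\le C|\tilde Z|$. Hence
\[
\E|\tilde Y_t|^2+\E\int_t^T|\tilde Z_s|^2ds\le\frac12\E\int_t^T|\tilde Z_s|^2ds+C\,\E\int_t^T|\tilde Y_s|^2ds,
\]
and Gronwall's lemma gives $\tilde Y=0$ and $\tilde Z=0$. Thus $\theta^i=h_t(z_i(t,L))$ and $L$ solves \eqref{SDE}. By pathwise uniqueness, $(P,\theta)=(P^*,\theta^*)$.
\end{proof}

\begin{eg}
Theorem \ref{thm-global} applies to the following costs, for every two-point prior and every $T$.

(i) The cost of \cite[Example 4.6]{QZ}, for which $H(z)=\sqrt{1+z^2}$. It is treated there for small $T$.

(ii) The cost $f(\theta)=c|\theta|^\gamma+k|\theta|$ with $c>0$, $1<\gamma\le2$ and $0\le k<D/2$. Here
\[
h(z)={\rm sgn}(z)\big[(|z|-k)^+/(c\gamma)\big]^{1/(\gamma-1)},
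\]
and \eqref{ND} holds because $\max\{v_2-p,p-v_1\}\ge D/2$. One may also add a constraint $|\theta|\le a$.
\end{eg}

\section{An explicit time duration for general priors}
\label{sect-general}

We return to a general $\mu$ and a path dependent cost. In this section $a$ and $K$ are the constants in \eqref{aK}.

\begin{thm}
\label{thm-general}
Let Assumption \ref{assum-H} and \eqref{aK} hold, let ${\rm Supp}(\mu)$ have diameter $D<\infty$, and put $\kappa:=KD(\sqrt T+aT)$. If $\kappa<2$, the game has at most one equilibrium. If $\kappa<1$, it has exactly one, and \eqref{FBSDE} has exactly one solution.
\end{thm}

Let $\bar\E$ denote integration against $\mu\otimes\PP$. For strategies $\theta,\tilde\theta$ bounded by $a$, write $M_t(v,\omega):=M^{\theta^v}_t(\omega)$ and define $\tilde M$ likewise. For an $\mathcal F_T$-measurable $\xi$ set
\[
\|\xi\|_\theta^2:=\bar\E[M_T|\xi|^2],\qquad d(\theta,\tilde\theta)^2:=\bar\E\big[|M_T^{1/2}-\tilde M_T^{1/2}|^2\big].
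\]
Thus $d$ is the Hellinger distance between the two joint laws of $(V,B)$. The triangle inequality gives
\begin{equation}
\label{change}
\|\xi\|_{\tilde\theta}\le\|\xi\|_\theta+\|\xi\|_\infty\,d(\theta,\tilde\theta).
\end{equation}
For bounded $P$, the map $v\mapsto Z^v$ is Lipschitz into $L^2(dt\times d\PP)$. So $\Theta(P)$ has a jointly measurable version, and it is a strategy.

\begin{lem}
\label{lem-hellinger}
(i) For strategies bounded by $a$ and every $t$, $\|P^\theta_t-P^{\tilde\theta}_t\|_\theta\le D\,d(\theta,\tilde\theta)$.

(ii) Let $P,\tilde P$ be bounded, $\theta=\Theta(P)$ and $\tilde\theta=\Theta(\tilde P)$. Suppose that $\|P_t-\tilde P_t\|_\theta\le r$ and $\|P_t-\tilde P_t\|_{\tilde\theta}\le r$ for a.e.\ $t$. Then $d(\theta,\tilde\theta)\le\frac K2(\sqrt T+aT)\,r$.
\end{lem}

\begin{proof}
Write $d:=d(\theta,\tilde\theta)$. Since $(M\tilde M)^{1/2}$ is a supermartingale,
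\begin{equation}
\label{dt}
\bar\E\big[|M_t^{1/2}-\tilde M_t^{1/2}|^2\big]\le d^2,\qquad 0\le t\le T .
\end{equation}

(i) Put $n:=\int M_t\,d\mu$ and $\rho:=M_t/n$, define $\tilde n,\tilde\rho$ likewise, and let $c:=\int(\rho\tilde\rho)^{1/2}d\mu$. Center $v$ at the midpoint of the support. By the Cauchy-Schwarz inequality,
\[
|P^\theta_t-P^{\tilde\theta}_t|\le\frac D2\int|\rho-\tilde\rho|\,d\mu\le\frac D2\sqrt{(2-2c)(2+2c)}=D\sqrt{1-c^2}.
\]
Also $\int|M_t^{1/2}-\tilde M_t^{1/2}|^2d\mu=n+\tilde n-2c\sqrt{n\tilde n}\ge n(1-c^2)$. Take expectations and use \eqref{dt}.

(ii) Let $N:=(M+\tilde M)/2$. Girsanov's theorem and the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ give
\begin{equation}
\label{entropy}
\mathcal R:=\bar\E\int_0^TN_t|\theta_t-\tilde\theta_t|^2dt=\bar\E\Big[(M_T-\tilde M_T)\log\frac{M_T}{\tilde M_T}\Big]\ge4d^2 .
\end{equation}
Apply Lemma \ref{lem-verify} (iii) to $P$ with the deviation $\tilde\theta^v$, and to $\tilde P$ with the deviation $\theta^v$. The expected costs are finite, and they cancel when we add the two inequalities. Integrating in $v$, we get
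\[
\frac{\mathcal R}K\le\bar\E\int_0^T(\tilde P_t-P_t)(M_t\theta_t-\tilde M_t\tilde\theta_t)\,dt
\le\bar\E\int_0^T|P_t-\tilde P_t|\big(N_t|\theta_t-\tilde\theta_t|+a|M_t-\tilde M_t|\big)dt .
\]
By assumption $\bar\E[N_t|P_t-\tilde P_t|^2]\le r^2$. Since $(M_t^{1/2}+\tilde M_t^{1/2})^2\le4N_t$, \eqref{dt} and \eqref{entropy} give $\bar\E[|M_t-\tilde M_t|^2/N_t]\le\mathcal R$. By the Cauchy-Schwarz inequality, $\mathcal R/K\le r(\sqrt T+aT)\sqrt{\mathcal R}$. Together with \eqref{entropy} this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-general}]
For two equilibria, Lemma \ref{lem-hellinger} gives $d\le\frac\kappa2d$. If $\kappa<2$, then $d=0$, so the prices agree. By Lemma \ref{lem-verify} (ii), the strategies agree for every $v$.

Now let $\kappa<1$. Put $P^0:=\int v\,\mu(dv)$, $\theta^n:=\Theta(P^n)$, $P^{n+1}:=P^{\theta^n}$ and $d_n:=d(\theta^n,\theta^{n+1})$. Since $|P^{n+1}-P^n|\le D$, Lemma \ref{lem-hellinger} (i) and \eqref{change} give, for $n\ge1$,
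\[
\|P^{n+1}_t-P^n_t\|_{\theta^n}\le Dd_{n-1},\qquad \|P^{n+1}_t-P^n_t\|_{\theta^{n+1}}\le D(d_{n-1}+d_n).
\]
By Lemma \ref{lem-hellinger} (ii), $d_n\le\frac\kappa2(d_{n-1}+d_n)$. Thus $d_n\le\frac\kappa{2-\kappa}d_{n-1}$ and $\sum_nd_n<\infty$.

For any strategy bounded by $a$ we have $\bar\E[M_T^{-1}]\le e^{a^2T}$, and hence $\E|\xi|\le e^{a^2T/2}\|\xi\|_\theta$. So $P^n$ converges in $L^1(dt\times d\PP)$ to some $P^*$. Being bounded, it also converges in $L^2$. Let $\theta^*:=\Theta(P^*)$. The stability of Lipschitz BSDEs gives $\sup_v\E\int_0^T|\theta^{n,v}_t-\theta^{*v}_t|^2dt\to0$. The strategies are bounded and their densities are bounded in $L^2$, so \eqref{entropy} yields $d(\theta^n,\theta^*)\to0$. By Lemma \ref{lem-hellinger} (i), $P^{n+1}\to P^{\theta^*}$. Therefore $P^*=P^{\theta^*}$, and $(P^*,\theta^*)$ is an equilibrium.
\end{proof}

\section{Games with multiple equilibria}
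\label{sect-multiple}

We specify each cost through a bounded, nondecreasing Lipschitz function $h$ which vanishes somewhere. We put $H(z):=\int_0^zh$ and let $f$ be the convex conjugate of $H$. These costs satisfy all the standing assumptions of \cite{QZ}.

In both constructions the types trade at constant rates until an early stopping time, and then switch to a reference equilibrium. The following lemma, proved in the Appendix, controls their incentives before the switch.

\begin{lem}
\label{lem-burst}
Let $\eta>0$, $x^*,b,c\in\R$, $x_t:=x^*+\eta B_t+bt$, and $\tau_\e:=\inf\{t:|x_t-x^*|\ge\e\}\wedge\e$. Let $g(t,x)$ and $r(x)$ be of class $C^1$ near $(0,x^*)$ and $x^*$, respectively. Let $(Y,Z)$ solve
\[
Y_t=g(\tau_\e,x_{\tau_\e})+\int_t^{\tau_\e}[r(x_s)+cZ_s]\,ds-\int_t^{\tau_\e}Z_s\,dB_s,\qquad t\le\tau_\e .
\]
Then the essential supremum of $|Z_t-\eta\,\pa_xg(0,x^*)|$ over $\{(t,\omega):t<\tau_\e\}$ tends to zero as $\e\to0$.
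\end{lem}

\subsection{Sharpness of the explicit duration}

\begin{thm}
\label{thm-sharp}
Let $a,K,D,T>0$ satisfy $aKDT>4$, and let $V$ be uniform on $\{0,D\}$. There is a deterministic, time independent cost satisfying Assumption \ref{assum-H} and \eqref{aK} for which the game has a continuum of equilibria.
\end{thm}

\begin{proof}
Put $\eta:=\min\{a,4/(aT)\}$ and $\zeta:=\eta aTD/4$. Then $\eta/K<\zeta\le D$. Choose $z_0$ with $D/2<z_0<D/2+\zeta-\eta/K$, and let
\[
h(z):=-a+\min\{K(z-z_0)^+,\eta\}+\min\{K(z-2D)^+,a-\eta\}.
\]
Since $z_0+\eta/K<2D$, condition \eqref{aK} holds. We use the notation \eqref{L} with $v_1=0$ and $v_2=D$.

Suppose that at some time the log-odds $l$ satisfy $D-\pi(l)<z_0$, which is the case for $l$ near $0$. Then \eqref{FBSDE} is solved from that time on by
\[
\theta^1=\theta^2=-a,\qquad L\equiv l,\qquad Z=0,\qquad Y^i_t=g_i(t,l):=-a(T-t)(v_i-\pi(l)).
\]
Note that $\eta\,\pa_lg_i(0,0)=\zeta$.

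Let the types trade at the rates $\theta^1=-a$ and $\theta^2=\eta-a$ until the time $\tau_\e$ of Lemma \ref{lem-burst}, with $x=L$ and $x^*=0$. Afterwards let both trade at the rate $-a$. The function $H$ is affine with slope $-a$ near $\zeta-D/2$, and affine with slope $\eta-a$ near $\zeta+D/2$. On $[0,\tau_\e]$, solve the BSDE of type $i$ with $H$ replaced by the corresponding affine function and with terminal value $g_i(\tau_\e,L_{\tau_\e})$.

By Lemma \ref{lem-burst}, $\hat Z^1$ and $\hat Z^2$ are uniformly close to $\zeta-D/2$ and $\zeta+D/2$ when $\e$ is small. The replacement of $H$ then has no effect, and $\theta^i=h(\hat Z^i)$. So every small $\e$ gives a solution of \eqref{FBSDE}, and different values of $\e$ give different strategies.
\end{proof}

\begin{rem}
Let $T^*(a,K,D)$ be the supremum of the durations up to which every game with these constants has exactly one equilibrium. If $a\ge KD$ and $T\le1/(3aKD)$, then $\kappa\le3^{-1/2}+3^{-1}<1$. Theorems \ref{thm-general} and \ref{thm-sharp} therefore give
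\[
\frac1{3aKD}\le T^*(a,K,D)\le\frac4{aKD}\qquad\text{whenever } a\ge KD .
\]
Theorem \ref{thm-sharp} also shows that Assumption \ref{assum-cost} cannot simply be omitted from Theorem \ref{thm-global}.
\end{rem}

\subsection{Inside information with three values}

\begin{thm}
\label{thm-three}
For every $T>0$ there are a symmetric prior on $\{-1,0,1\}$ and an even, time independent cost for which the game has a continuum of equilibria. The cost satisfies Assumption \ref{assum-H}, condition \eqref{aK}, and Assumption \ref{assum-cost} with $v_1=-1$ and $v_2=1$.
\end{thm}

By Theorem \ref{thm-global}, the same cost gives a unique equilibrium once the atom at $0$ is removed. In the construction the two extreme types both gain from a volatile price. They buy together for a short while, which makes the market maker less confident that $V=0$.

Fix a smooth, odd, nondecreasing function $h_0$ with
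\[
h_0=0\ \text{ on }[0,\tfrac12],\qquad h_0(1)=1,\qquad h_0'(1)=3,\qquad h_0=2\ \text{ on }[2,\infty),
\]
and let $H_0(z):=\int_0^zh_0$. We describe beliefs by log-weights $\ell=(\ell^{-1},\ell^0,\ell^1)$. For the Hamiltonian $H_0$ and the duration $s$, system \eqref{FBSDE} becomes
\begin{equation}
\label{FBSDE3}
\left\{\begin{aligned}
&d\ell^v_t=h_0(\hat Z^v_t)\,dB_t-\tfrac12h_0(\hat Z^v_t)^2dt,\qquad P_t=\textstyle\sum_vve^{\ell^v_t}\big/\sum_ve^{\ell^v_t},\\
&dY^v_t=-H_0(\hat Z^v_t)\,dt+Z^v_t\,dB_t,\qquad Y^v_s=0 .
\end{aligned}\right.
\end{equation}
The next lemma is proved in the Appendix.

\begin{lem}
\label{lem-short}
There are $\delta,C>0$ such that, for $s\le\delta$ and every initial condition, \eqref{FBSDE3} has a unique solution, and $|Z^v|\le Cs$. Let $\varphi_v(s,x)$ be the value of $Y^v_0$ when $\ell_0=(x,0,x)$, and let $q:=2e^x/(1+2e^x)$. Then $\varphi_v\in C^1((0,\delta)\times\R)$ and $\varphi_{-1}=\varphi_1$. As $s\to0$, uniformly in $x$,
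\begin{equation}
\label{expansion}
\varphi_1(s,x)=sH_0(1)+\frac{s^2}2\Big(\frac32q^2-q\Big)+O(s^{5/2}),\qquad \pa_x\varphi_0(s,x)=O(s^{5/2}).
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-three}]
By Brownian scaling, the system with duration $\rho^2T$ and Hamiltonian $H$ is equivalent to the system with duration $T$ and Hamiltonian $\rho H$. It therefore suffices to treat one value of $T$.

\step1 We choose the duration and the prior. The points $x=-\log4$ and $x=0$ correspond to $q=1/3$ and $q=2/3$. By \eqref{expansion},
\[
\varphi_1(s,0)-\varphi_1(s,-\log4)=s^2/12+O(s^{5/2}).
\]
By the mean value theorem and \eqref{expansion}, we can fix $T<\delta$ with $CT\le1$, and $x^*\in(-\log4,0)$, such that
\[
k_1:=\pa_x\varphi_1(T,x^*)>|k_0|,\qquad\text{where } k_0:=\pa_x\varphi_0(T,x^*).
\]
We take the prior with log-weights $(x^*,0,x^*)$.

\step2 We choose the cost. Fix $k\in(|k_0|,k_1)$. Take $\eta>4$ so large that $\eta k>3$ and $\eta(k_1-k)>2$, and also $\eta|k_0|>2$ if $k_0\ne0$. Put $c:=h_0(\eta k_0)\in\{-2,0,2\}$ and
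\[
h(z):=h_0(z)+(\eta+c-2)\,{\rm sgn}(z)\min\{(|z|-\eta k)^+,1\}.
\]
This function is odd, nondecreasing, bounded and Lipschitz. Since $h(1)=1$, it satisfies \eqref{ND} with $c_0=1$. Moreover,
\begin{equation}
\label{plateau}
h=h_0\ \text{ on }[-3,3],\qquad h=c\ \text{ near }\eta k_0,\qquad h=\eta+c\ \text{ near }\eta k_1\pm1 .
\end{equation}
Solutions of \eqref{FBSDE3} with duration at most $T$ have $|\hat Z^v|\le3$. Hence they also solve the system with Hamiltonian $H$.

\step3 We construct the equilibria. At first let the types trade at the rates $\theta^0=c$ and $\theta^{1}=\theta^{-1}=\eta+c$. Then $\ell^1=\ell^{-1}$ and $P=0$, while
\[
x_t:=\ell^1_t-\ell^0_t=x^*+\eta B_t-\tfrac12\eta(\eta+2c)\,t .
\]
At the time $\tau_\e$ of Lemma \ref{lem-burst}, switch to the solution of \eqref{FBSDE3} with initial condition $\ell_{\tau_\e}$ and duration $T-\tau_\e$. Only the differences of the log-weights matter. By the strong Markov property of $B$, we thus have $Y^v_{\tau_\e}=\varphi_v(T-\tau_\e,x_{\tau_\e})$.

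On $[0,\tau_\e]$, solve the BSDE of type $v$ with this terminal value and with $H$ replaced by its tangent line at $v+\eta k_{|v|}$. By Lemma \ref{lem-burst}, $\hat Z^v$ is uniformly close to $v+\eta k_{|v|}$ for small $\e$. By \eqref{plateau}, $H$ agrees with its tangent line there, and $h(\hat Z^v)=\theta^v$. Hence we have a solution of \eqref{FBSDE} for every small $\e$. These solutions are distinct, because $\theta^1>2$ before $\tau_\e$ and $\theta^1\le2$ after it.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-linear}]
We use two classical results, with the direction of time reversed.

The first is the Schauder theorem for bounded, uniformly parabolic coefficients which are measurable in $t$ and uniformly $\alpha$-H\"older in $x$ \cite{Lorenzi, KP}. For any $\alpha\in(0,1)$ it gives the existence, the uniqueness and the $\mathcal C^{2+\alpha}$ bound in (i).

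The second is the De Giorgi-Nash-Moser theory for weak solutions of
\begin{equation}
\label{div}
\pa_tm+\pa_x(A\pa_xm+bm+g)=0\qquad\text{on }(0,T+2)\times\R,
\end{equation}
with measurable coefficients bounded as in the lemma \cite{AS}. It has the following consequences, with constants depending only on $\nu$ and $T$.
\begin{itemize}
\item[(a)] There is $\alpha\in(0,1)$ such that, for $t\le T$ and $x_0\in\R$, the $C^\alpha$ norm of $m(t,\cdot)$ on $[x_0-1,x_0+1]$ is at most $C\big(1+\|m\|_{L^2((0,T+2)\times(x_0-3,x_0+3))}\big)$.
\item[(b)] If $g=0$ and $m\ge0$, then $m(T+1,x)\le Cm(t,x)$ for all $t\le T$ and $x\in\R$ (Harnack's inequality).
\end{itemize}

(i) The maximum principle gives $|w|\le T/\nu$. Extend $m:=\pa_xw$ by zero for $t>T$, taking $A=1$ and $b=g=0$ there. Then $m$ solves \eqref{div}, and $m$ and $\pa_xm$ are bounded. Test the equation with $m\phi$, where $\phi:=e^{-|x-x_0|}$. Since $|\phi'|\le\phi$ and $A\ge\nu$, Young's inequality gives
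\[
-\frac d{dt}\int m^2\phi\,dx\le C\int(1+m^2)\phi\,dx,\qquad C=C(\nu).
\]
So $\int m^2\phi\,dx\le C(\nu,T)$ for all $t$ and $x_0$. The bound $C_0$ now follows from (a).

(ii) Test the equation with $m^-\phi$. As $k\ge0$, the same computation gives $-\frac d{dt}\int(m^-)^2\phi\,dx\le C\int(m^-)^2\phi\,dx$. Since $m^-(T,\cdot)=0$, we get $m\ge0$. If $k=0$ and $m(T,\cdot)=1$, extend $m$ by $1$ for $t>T$, taking $A=1$ and $b=0$ there, and apply (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-burst}]
Assume $x^*=0$ and work on $[0,\e]\times[-\e,\e]$. Let $\phi(t,\cdot)$ be the affine function which agrees with $g(t,\cdot)$ at $\pm\e$. Since $g$ is $C^1$, $\pa_t\phi$ is bounded uniformly in $\e$, and both $\pa_x\phi$ and $\pa_xg$ equal $\pa_xg(0,0)+o(1)$ uniformly. Put
\[
b':=b+c\eta,\qquad k:=\pa_t\phi+b'\pa_x\phi+r,\qquad \psi:=(g-\phi)(\e,\cdot).
\]
Then $\|k\|_\infty\le C$, $\psi(\pm\e)=0$ and $\|\psi'\|_\infty=o(1)$.

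Let $S_t$ be the Dirichlet semigroup of $\frac12\eta^2\pa_{xx}$ on $(-\e,\e)$. It acts by Gaussian convolution on the extension obtained by odd reflections at the endpoints. Therefore $\|\pa_xS_t\psi\|_\infty\le\|\psi'\|_\infty$, and $\|\pa_xS_t\chi\|_\infty\le\|\chi\|_\infty/(\eta\sqrt t)$ for bounded $\chi$. For small $\e$, the equation
\[
w(t)=S_{\e-t}\psi+\int_t^\e S_{s-t}\big[b'\pa_xw(s)+k(s)\big]ds
\]
is thus solved by contraction in the norm $\|\pa_xw\|_\infty$, and $\|\pa_xw\|_\infty\le2\|\psi'\|_\infty+C\sqrt\e=o(1)$.

The function $W:=\phi+w$ is continuous and equals $g$ where $|x|=\e$ or $t=\e$. In the interior it belongs to $W^{1,2}_{p,\rm loc}$ for all $p<\infty$ and solves $\pa_tW+\frac12\eta^2\pa_{xx}W+b'\pa_xW+r=0$. By the It\^o-Krylov formula and uniqueness for the linear BSDE, $Y_t=W(t,x_t)$ and $Z_t=\eta\,\pa_xW(t,x_t)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-short}]
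We use the standard small time theorem \cite[Section 8.2]{Zhang}. An FBSDE with uniformly Lipschitz, possibly random coefficients and zero terminal condition is uniquely solvable for durations up to some $\delta>0$. Its solution is Lipschitz in $L^2$ with respect to the initial condition and to additive perturbations of the coefficients. The constants depend only on the Lipschitz bound and the dimensions. The coefficients of \eqref{FBSDE3} are $C^1$ with bounded derivatives, so the theorem applies.

\step1 We bound $Z$. Write $Y^v_0=\Phi_v(s,\ell_0)$, so that $Y^v_t=\Phi_v(s-t,\ell_t)$. For two initial conditions, the Lipschitz BSDE estimate gives
\[
|\Delta Y^v_0|^2\le C\,\E\Big(\int_0^s|\Delta P_t|\,dt\Big)^2\le Cs^2|\Delta\ell_0|^2 .
\]
Thus $\Phi_v(s,\cdot)$ is $Cs$-Lipschitz. As $\ell$ has bounded coefficients, the conditional variance of $Y^v_{t+r}$ given $\mathcal F_t$ is at most $Cs^2r$. The BSDE then gives
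\[
\E_t\int_t^{t+r}|Z^v_u|^2du\le Cs^2r+Cr\,\E_t\int_t^{t+r}(1+|Z^v_u|^2)\,du .
\]
Dividing by $r$ and letting $r\to0$, we obtain $|Z^v|\le Cs$.

\step2 We prove regularity and symmetry. Write $s=\rho^2\delta$ with $\rho\in(0,1)$. By Brownian scaling, $\Phi_v(s,\ell_0)/\rho$ is the initial value for the system with duration $\delta$ and Hamiltonian $\rho H_0$. The difference quotients of its solution, with respect to $\rho$ or to a coordinate of $\ell_0$, solve linear FBSDEs with zero terminal condition. The coefficients of these systems are uniformly bounded and converge in measure, and their source terms converge in $L^2$.

By the stability estimate and dominated convergence, the quotients converge in $L^2$ to the solution of the limiting linear system. The same argument shows that this solution is continuous in $(\rho,\ell_0)$. Hence $\varphi_v\in C^1$. System \eqref{FBSDE3} is invariant under $(v,B)\mapsto(-v,-B)$, so uniqueness gives $\varphi_{-1}=\varphi_1$.

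\step3 We prove \eqref{expansion}. Let $\ell_0=(x,0,x)$. Then $P_0=0$, and $q$ is the prior probability of $\{|V|=1\}$. It\^o's formula gives $dP_t=\Gamma_t(dB_t-\bar\theta_t\,dt)$. Here $\bar\theta_t$ is the posterior mean of $h_0(\hat Z^V_t)$ and $\Gamma_t$ is its posterior covariance with $V$. Both are bounded. Since $|Z^v|\le Cs$ and $\E|\ell_t-\ell_0|\le C\sqrt s$,
\begin{equation}
\label{near}
\E\big[|P_t|+|\bar\theta_t|+|\Gamma_t-q|\big]\le C\sqrt s\qquad\text{for a.e. } t\le s .
\end{equation}
The process $\bar Y_t:=(s-t)H_0(1-P_t)$ satisfies $d\bar Y_t=[R_t-H_0(1-P_t)]\,dt+\bar Z_t\,dB_t$, where
\[
\bar Z_t:=-(s-t)h_0(1-P_t)\Gamma_t,\qquad R_t:=(s-t)\big[\tfrac12h_0'(1-P_t)\Gamma_t^2+h_0(1-P_t)\Gamma_t\bar\theta_t\big].
\]
So $(\bar Y,\bar Z)$ solves the BSDE of type $1$ up to an error $O(s)$ in the driver. Consequently $\E\int_0^s|Z^1_t-\bar Z_t|^2dt\le Cs^4$, and
\begin{align*}
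\varphi_1(s,x)-sH_0(1)&=\E\int_0^s\big[H_0(1-P_t+Z^1_t)-H_0(1-P_t)+R_t\big]dt\\
&=\E\int_0^s\big[h_0(1-P_t)\bar Z_t+R_t\big]dt+O(s^{5/2}).
\end{align*}
By \eqref{near}, and since $h_0(1)=1$ and $h_0'(1)=3$, the last expression equals $\frac{s^2}2(\frac32q^2-q)+O(s^{5/2})$.

Finally, Step 2 gives $\pa_x\varphi_0(s,x)=\E\int_0^sh_0(\hat Z^0_t)\,\pa_x\hat Z^0_t\,dt$, with $\E\int_0^s|\pa_x\hat Z^0_t|^2dt\le C$. For small $s$ we have $|Z^0|\le\frac14$, so $h_0(\hat Z^0_t)=0$ unless $|P_t|\ge\frac14$. This event has probability at most $C\,\E|P_t|^8\le Cs^4$. The Cauchy-Schwarz inequality yields $|\pa_x\varphi_0(s,x)|\le Cs^{5/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} {\sc B.~Acciaio and U.~\c{C}etin}, {\em Schr\"odinger's problem with constraints}, Preprint, arXiv:2605.05904, (2026).

\bibitem{AS} {\sc D.~G. Aronson and J.~Serrin}, {\em Local behavior of solutions of quasilinear parabolic equations}, Archive for Rational Mechanics and Analysis, 25 (1967), pp.~81--122.

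\bibitem{Back} {\sc K.~Back}, {\em Insider trading in continuous time}, The Review of Financial Studies, 5 (1992), pp.~387--409.

\bibitem{BB} {\sc K.~Back and S.~Baruch}, {\em Information in securities markets: Kyle meets Glosten and Milgrom}, Econometrica, 72 (2004), pp.~433--465.

\bibitem{BD} {\sc W.~Barger and R.~Donnelly}, {\em Insider trading with temporary price impact}, arXiv:2007.14162, (2020).

\bibitem{Cetin} {\sc U.~\c{C}etin}, {\em Insider trading with penalties, entropy and quadratic BSDEs}, arXiv:2311.12743, (2023).

\bibitem{CD} {\sc U.~\c{C}etin and A.~Danilova}, {\em Dynamic Markov Bridges and Market Microstructure: Theory and Applications}, Springer New York, 2018.

\bibitem{Cho} {\sc K.-H. Cho}, {\em Continuous auctions and insider trading: uniqueness and risk aversion}, Finance and Stochastics, 7 (2003), pp.~47--71.

\bibitem{Delarue} {\sc F.~Delarue}, {\em On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case}, Stochastic Processes and their Applications, 99 (2002), pp.~209--286.

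\bibitem{FS} {\sc E.~Faingold and Y.~Sannikov}, {\em Reputation in continuous-time games}, Econometrica, 79 (2011), pp.~773--876.

\bibitem{Kruzhkov} {\sc S.~N. Kruzhkov}, {\em Nonlinear parabolic equations with two independent variables}, Trudy Moskov. Mat. Obshch., 16 (1967), pp.~329--346.

\bibitem{KP} {\sc N.~V. Krylov and E.~Priola}, {\em Elliptic and parabolic second-order PDEs with growing coefficients}, Communications in Partial Differential Equations, 35 (2010), pp.~1--22.

\bibitem{Kyle} {\sc A.~S. Kyle}, {\em Continuous auctions and insider trading}, Econometrica, 53 (1985), pp.~1315--1335.

\bibitem{LL} {\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Japanese Journal of Mathematics, 2 (2007), pp.~229--260.

\bibitem{Lorenzi} {\sc L.~Lorenzi}, {\em Optimal Schauder estimates for parabolic problems with data measurable with respect to time}, SIAM Journal on Mathematical Analysis, 32 (2000), pp.~588--615.

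\bibitem{MPY} {\sc J.~Ma, P.~Protter, and J.~Yong}, {\em Solving forward-backward stochastic differential equations explicitly -- a four step scheme}, Probability Theory and Related Fields, 98 (1994), pp.~339--359.

\bibitem{MWZZ} {\sc J.~Ma, Z.~Wu, D.~Zhang, and J.~Zhang}, {\em On well-posedness of forward-backward SDEs -- a unified approach}, The Annals of Applied Probability, 25 (2015), pp.~2168--2214.

\bibitem{Minty} {\sc G.~J. Minty}, {\em Monotone (nonlinear) operators in Hilbert space}, Duke Mathematical Journal, 29 (1962), pp.~341--346.

\bibitem{MT} {\sc P.~Monteiro and R.~Tourky}, {\em The one-period Kyle model has one equilibrium}, Preprint, arXiv:2607.23585, (2026).

\bibitem{QZ} {\sc B.~Qiao and J.~Zhang}, {\em A new approach for the continuous time Kyle-Back strategic insider equilibrium problem}, Preprint, arXiv:2506.12281, (2025).

\bibitem{Zhang} {\sc J.~Zhang}, {\em Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer New York, 2017.

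\end{thebibliography}

\end{document}
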